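# APPROXIMATION ALGORITHMS FOR GENERAL PACKING PROBLEMS WITH MANY CONSTRAINTS AND A BLOCK OF SMALL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the general packing problem with $M$ nonnegative convex constraints on a convex set $B$ that is accessible only through a weak block solver with ratio $c$. Jansen and Zhang obtained a $c(1+\varepsilon)$-approximation with $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ calls to the solver, and cutting plane methods need $O(M\ln(2/\varepsilon))$ calls. We show that an expected number of $O(d^3\ln(M/\varepsilon)\ln(2/\varepsilon))$ calls suffices if $B$ has dimension $d$ and the solver keeps no memory between calls. The constraints may be nonlinear, and the bound depends neither on the width nor on $c$. The bounds count solver calls only, and improve on cutting planes when $d$ is small compared with $M$. For $c\ge2$, large $M$ and small $\varepsilon$, we also prove lower bounds for algorithms that work inside the convex hull of the block solutions. In this class the deterministic complexity is $\Theta(d\varepsilon^{-1}\ln M)$, and always correct randomized algorithms need $\Omega(d^2\ln M/\ln d)$ calls.

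## 1. Introduction.

Let $B$ be a nonempty convex compact set and let $f_1,\dots,f_M$ be nonnegative continuous convex functions on $B$, where $M\ge 2$. The *general packing problem*, also called *convex min-max resource sharing*, is

$$(P)\qquad \lambda^*=\min_{x\in B}\lambda(x),\qquad \lambda(x)=\max_{1\le m\le M}f_m(x).$$

We write $f=(f_1,\dots,f_M)^T$ and $e=(1,\dots,1)^T$. The *price vectors* form the simplex $P=\{p\in\mathbb R^M\mid p\ge0,\ e^Tp=1\}$. Each of them gives a lower bound $\Lambda(p)=\min_{x\in B}p^Tf(x)$ on $\lambda^*$. Points of $B$ are supplied by a *weak block solver* with ratio $c\ge1$ and tolerance $t$:

$$ABS(p,t,c)\qquad\text{return }\hat x\in B\text{ with }p^Tf(\hat x)\le c(1+t)\Lambda(p).$$

For an accuracy $\varepsilon\in(0,1]$, the primal and dual tasks are

$$(P_{\varepsilon,c})\qquad\text{find }x\in B\text{ with }\lambda(x)\le c(1+\varepsilon)\lambda^*,$$

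$$(D_{\varepsilon,c})\qquad\text{find }p\in P\text{ with }\Lambda(p)\ge(1-\varepsilon)\lambda^*/c.$$

Jansen and Zhang [13] solve $(P_{\varepsilon,c})$ with $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ calls to the block solver. Their bound involves neither $c$ nor the numerical data, but it is at least linear in $M$. This is costly when constraints far outnumber variables. For example, $B$ may be the convex hull of the solutions of a hard combinatorial problem on $d$ elements, and $f_m$ a convex cost in the $m$th of very many scenarios.

We therefore bound the number of calls in terms of a given integer $d\ge1$ with $\dim B\le d$, and we regard $B$ as a subset of $\mathbb R^d$. As $f$ is nonlinear, the set $f(B)$ may span $\mathbb R^M$ even for $d=1$. So the space of prices does not become smaller with $d$.

As in [13], the complexity measure is the number of solver calls. Our algorithms are *hull algorithms*: apart from calling the solver, they inspect $f$ only on the convex hull of the block solutions received so far, and they output a point of this hull. They compute centroids of polytopes and solve convex programs over the hull. These *auxiliary problems* need no calls, and we assume that they are solved exactly.

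We call a solver *memoryless* if its answer is a function of its input and of fresh random bits. Any approximation algorithm that is started anew for each call has this property. The dependence of its answer on the prices may be arbitrary.

**New results.** Our main result (Theorem 1) is a randomized algorithm that solves both $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$. Its output is always correct. With any memoryless solver $ABS(p,\varepsilon/6,c)$, its expected number of calls is

$$N=O\big(d^3\ln(M/\varepsilon)\ln(2/\varepsilon)\big).$$

For fixed $d$, this is polylogarithmic in both $M$ and $1/\varepsilon$. The algorithm keeps a list of $(M/\varepsilon)^{O(d)}$ price vectors. A variant (Theorem 2) avoids the list. It makes $O(d^5\ln M\ln(2/\varepsilon))$ calls and $O(d\ln M)$ passes over the constraints in expectation, followed by one convex program over the hull.

For solvers that may have memory, we give a deterministic algorithm with $O(d\varepsilon^{-1}\ln(M/\varepsilon))$ calls (Theorem 3).

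Two lower bounds hold for hull algorithms, every $c\ge2$, and memoryless solvers.

- For $d\ge2$, $\varepsilon\le1/18$ and $M\ge(d/\varepsilon)^2$, the bound of Theorem 3 is optimal among deterministic algorithms, up to a constant factor (Theorem 4). So the dependence on $\varepsilon$ in the main result requires randomization.
- For $d\ge4$, $\varepsilon\le1/(2d^2)$ and $M\ge d^2$, an always correct randomized algorithm needs $\Omega(d^2\ln M/\ln d)$ expected calls (Theorem 5). So the factor $d^3$ cannot be replaced by a linear one.

Theorem 1 beats the cutting plane bound described next when $d^3\ln(M/\varepsilon)=o(M)$. Theorem 2 beats it for every $\varepsilon$ when $d^5\ln M=o(M)$. For $d\ge M$ we claim no improvement over cutting planes.

**Related results.** Müller, Radke and Vygen [17] and Blankenburg [1] gave faster algorithms for problems with many blocks. For one block, the bound in [1] is $O(M\varepsilon^{-2}\ln M)$. Lower bounds for price-directive methods in terms of $M$ and of the width are due to Grigoriadis and Khachiyan [8] and to Klein and Young [14].

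Fewer calls are needed if a cutting plane method is run on the prices, with the weak solver supplying the cuts. This use of an approximation algorithm appears in Carr and Vempala [4] and in Hazan et al [12]. With the center of gravity method [15] it gives $O(M\ln(2/\varepsilon))$ calls, the best general bound known to us. We include a proof in Lemma 3 and do not claim it as new. If $f$ is affine with known coefficients, the same argument can be run on the coefficient vectors, and $d$ replaces $M$. Theorems 4 and 5 show that this bound fails in our model for piecewise linear $f$.

Recently Halbey, Welzel and Pokutta [10] minimized a convex function over a set in $\mathbb R^d$ with a number of oracle calls that is nearly quadratic in $d$ and logarithmic in the inverse accuracy. They require exact linear minimization over the set. Their error is additive, and their bound depends on the diameter and on the subgradients.

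**Main ideas.** By Helly's theorem, a convex hull that contains no good solution is refuted by a price vector with at most $d+1$ nonzero entries. After rounding there are $(M/\varepsilon)^{O(d)}$ such vectors, and we must rule out all of them. A call at their average rules out a fraction $\Theta(\varepsilon)$. We want a constant fraction.

As in Clarkson's algorithm [5], we sample a few of the remaining vectors and find a point that is cheap for all of them. Clarkson's analysis needs this point to be a canonical optimum, and a weak solver provides no such point. Its answers may serve the sampled vectors and no others. Our key observation (Lemma 4) is that $O(d)$ independent repetitions repair this: the *convex hull* of the resulting points contains a cheap point for most of the remaining vectors. The proof applies the net theorem of Haussler and Welzl twice, once to points and once to halfspaces.

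Section 2 provides the tools, and Section 3 states the algorithm. Section 4 contains its analysis, the two variants and the lower bounds.

## 2. Price vectors with small support.

For the upper bounds we fix

$$t=\varepsilon/6,\qquad k=d+1.$$

The *value* of a call with price vector $q$ and answer $\hat x$ is $q^Tf(\hat x)$. All our algorithms end with the following certificate, so they need not know $c$ or $\lambda^*$.

**Lemma 1** *Suppose that a call with price vector $q$ has value $\Gamma$, and that $x\in B$ satisfies $\lambda(x)\le\Gamma/(1-t)^2$. Then $x$ solves $(P_{\varepsilon,c})$ and $q$ solves $(D_{\varepsilon,c})$.*

**Proof:** For $t\le1/6$ we have $(1+t)/(1-t)^2\le1+6t$. Therefore

$$\lambda^*\le\lambda(x)\le\frac{c(1+t)}{(1-t)^2}\Lambda(q)\le c(1+\varepsilon)\Lambda(q)\le c(1+\varepsilon)\lambda^*.$$

Both claims follow, since $1/(1+\varepsilon)\ge1-\varepsilon$. □

For a nonempty convex compact set $H\subseteq B$, put

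$$\lambda(H)=\min_{x\in H}\lambda(x),\qquad \Lambda_H(p)=\min_{x\in H}p^Tf(x).$$

We use Helly's theorem in the following form. Finitely many convex sets in $\mathbb R^n$ have a common point if every $n+1$ or fewer of them do.

Let $n_0=\lceil k/t\rceil$. Let $G$ be the set of all $p\in P$ that have at most $k$ nonzero entries, each a multiple of $1/n_0$.

**Lemma 2** *We have $|G|\le(9M/t)^k$. Every nonempty convex compact $H\subseteq B$ satisfies*

$$(1-t)\lambda(H)\le\max_{p\in G}\Lambda_H(p).$$

**Proof:** A member of $G$ is obtained by choosing $k$ indices, with repetition allowed, and distributing $n_0$ units among them. Since $(n_0+k)/k\le3/t$,

$$|G|\le M^k\binom{n_0+k}{k}\le M^k\left(\frac{3(n_0+k)}{k}\right)^k\le(9M/t)^k.$$

Put $\theta=\max_{p\in G}\Lambda_H(p)/(1-t)$. Let $p\in P$ have at most $k$ nonzero entries. Round the entries of $(1-t)p$ up to multiples of $1/n_0$. Their sum is at most $1-t+k/n_0\le1$. Adding the missing amount to one nonzero entry gives $p'\in G$ with $p'\ge(1-t)p$. As $f\ge0$, this shows $\Lambda_H(p)\le\theta$.

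Now let $S$ be a set of at most $k$ indices. By the minimax theorem, $\min_{x\in H}\max_{m\in S}f_m(x)$ equals $\Lambda_H(p)$ for some $p\in P$ supported on $S$. It is therefore at most $\theta$. So any $k$ of the convex sets $\{x\in H\mid f_m(x)\le\theta\}$ intersect, and Helly's theorem gives $\lambda(H)\le\theta$. □

### 2.1. Problems with few constraints.

The next procedure is the center of gravity method. It relies on Grünbaum's theorem [9]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)<2/3$ of its volume.

**Lemma 3** *There is a procedure $\mathcal C(p^1,\dots,p^r)$, for $r\ge2$ price vectors, that makes at most $\lceil3r\ln t^{-1}\rceil$ calls. It returns a convex combination $x$ of their answers and the number $\gamma=\max_i(p^i)^Tf(x)$. If $\Gamma$ is the largest value of these calls, then $\gamma\le\Gamma/(1-t)$.*

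**Proof:** Let $K_0$ be the unit simplex in $\mathbb R^r$. Volumes are taken in its affine hull. In step $j$, let $y^j$ be the centroid of $K_{j-1}$, and call the solver at $\sum_iy^j_ip^i$. From the answer $\hat x^j$ form the vector $a^j\ge0$ with $a^j_i=(p^i)^Tf(\hat x^j)$. The value of the call is $(y^j)^Ta^j$.

If all entries of $a^j$ are equal, then $x=\hat x^j$ has the required property and we stop. Otherwise put

$$K_j=\{y\in K_{j-1}\mid y^Ta^j\ge(y^j)^Ta^j\}.$$

After $\lceil3r\ln t^{-1}\rceil$ steps, the remaining volume is at most $t^r\operatorname{vol}K_0$.

Let $v=\max_{y\in K_0}\min_jy^Ta^j$, attained at $y^*$. The set $(1-t)y^*+tK_0$ lies in $K_0$ and has volume $t^{r-1}\operatorname{vol}K_0$. Hence one of its points $y$ was removed in some step $j$, and

$$(1-t)v\le y^Ta^j<(y^j)^Ta^j\le\Gamma.$$

By linear programming duality there are convex weights $\alpha_j$ with $\sum_j\alpha_ja^j\le ve$. Since $f$ is convex, $x=\sum_j\alpha_j\hat x^j$ gives $\gamma\le v\le\Gamma/(1-t)$. □

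**Remark.** Applied to the $M$ unit vectors, Lemmas 3 and 1 give the bound $O(M\ln(2/\varepsilon))$ quoted in Section 1.

### 2.2. Convex hulls of independent solutions.

We need the net theorem [11, 2], for halfspaces and for set systems on a finite ground set. It provides an absolute integer constant $\kappa\ge1$ with the following property. Suppose that the system has VC dimension at most $v$, and draw $\kappa v$ independent points from any distribution. Then, with probability at least $9/10$, the sample meets every set of the system that has measure at least $1/10$.

The closed halfspaces of $\mathbb R^n$ have VC dimension $n+1$. So do the open halfspaces of $\mathbb R^{n+1}$ whose boundary contains the origin.

**Lemma 4** *Let $\mu$ be a distribution on a finite indexed family of nonempty closed convex sets in $\mathbb R^n$, and let $r=\kappa(n+1)$. Consider any random experiment that draws $C_1,\dots,C_r$ independently from $\mu$ and then outputs a point $Z\in C_1\cap\dots\cap C_r$. Let $Z_1,\dots,Z_r$ be the outputs of $r$ independent runs. If $C$ is drawn from $\mu$ independently of these runs, then*

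$$\Pr\big[C\cap\operatorname{conv}\{Z_1,\dots,Z_r\}=\emptyset\big]\le1/3.$$

**Proof:** Call a member $C$ *thin* if some closed halfspace $h_C\supseteq C$ satisfies $\Pr[Z\in h_C]<1/10$. Fix one such halfspace for each thin $C$. This choice depends on the distribution of $Z$, but not on the outcome of any run. Let $\beta$ be the total measure of the thin members.

We first bound $\beta$. For $z\in\mathbb R^n$ put

$$V_z=\{C\text{ thin}\mid z\notin h_C\}.$$

Write $h_C=\{z\mid u_C^T(z,1)\ge0\}$. Then $V_z$ consists of the thin $C$ whose vector $u_C$ lies in an open halfspace through the origin of $\mathbb R^{n+1}$. So the system of all $V_z$ has VC dimension at most $n+1$.

In one run, the sample $C_1,\dots,C_r$ misses $V_Z$, because $Z\in C_i\subseteq h_{C_i}$ for each thin $C_i$. The net theorem holds for all $z$ simultaneously. Hence $\mu(V_Z)<1/10$ with probability at least $9/10$, and $\mathbb E\,\mu(V_Z)\le1/5$. On the other hand,

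$$\mathbb E\,\mu(V_Z)=\sum_{C\text{ thin}}\mu(C)\Pr[Z\notin h_C]\ge\frac9{10}\beta.$$

It follows that $\beta\le2/9$.

Next we apply the net theorem to the distribution of $Z$. With probability at least $9/10$, the points $Z_1,\dots,Z_r$ meet every closed halfspace $h$ with $\Pr[Z\in h]\ge1/10$. Suppose that they do, and that $C$ is disjoint from their convex hull. The hull is compact, so some closed halfspace contains $C$ and no $Z_j$. This halfspace has probability less than $1/10$, so $C$ is thin. The probability in the lemma is thus at most $1/10+2/9<1/3$. □

**Remark.** General convex sets have infinite VC dimension, already in the plane, so the net theorem does not apply to the family directly. Passing from convex objects to fixed linear ones has a precedent in the analysis of empirical risk minimization by Carmon, Livni and Yehudayoff [3].

## 3. The approximation algorithm.

The algorithm maintains a finite set $X\subseteq B$, a level $\gamma$, and a set $A\subseteq G$ of *active* price vectors. A vector $p$ leaves $A$ once the convex hull of $X$ contains a point $x$ with $p^Tf(x)\le\gamma$. Put $r=\kappa(d+2)$. One phase consists of $r$ separate runs of $\mathcal C$, each on its own sample from $A$. The runs share no block solutions.

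**Algorithm** $\mathcal R(f,B,\varepsilon)$:

1. Set $A:=G$, $X:=\emptyset$ and $\gamma:=0$.
2. **While** $A\ne\emptyset$, perform a *phase*:
   - **For** $j=1,\dots,r$: draw $p^1,\dots,p^r$ independently and uniformly from $A$, and compute $(x_j,\gamma_j):=\mathcal C(p^1,\dots,p^r)$.
   - Set $X:=X\cup\{x_1,\dots,x_r\}$, $\gamma:=\max\{\gamma,\gamma_1,\dots,\gamma_r\}$ and $H:=\operatorname{conv}X$.
   - Delete from $A$ every $p$ with $\Lambda_H(p)\le\gamma$.
3. **Return** a minimizer $x$ of $\lambda$ on $H$, and the price vector $q$ of a call of largest value.

## 4. Analysis of the algorithm $\mathcal R$.

We first check the output and then count the phases. From now on $\Gamma$ denotes the largest value of all calls made.

**Lemma 5** *When $\mathcal R$ terminates, $x$ solves $(P_{\varepsilon,c})$ and $q$ solves $(D_{\varepsilon,c})$.*

**Proof:** The set $H$ and the level $\gamma$ only grow. So at the end $\Lambda_H(p)\le\gamma$ holds for every $p\in G$. Lemmas 2 and 3 give

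$$\lambda(x)=\lambda(H)\le\frac{\gamma}{1-t}\le\frac{\Gamma}{(1-t)^2},$$

and Lemma 1 applies. □

**Lemma 6** *Let the solver be memoryless. If a phase starts with active set $A$ and ends with active set $A'$, then $\mathbb E|A'|\le|A|/3$, conditionally on all earlier phases.*

**Proof:** The level changes at random during the run, so we treat it as an extra coordinate. For $p\in A$ define the closed convex set

$$C_p=\{(x,\theta)\in B\times\mathbb R\mid p^Tf(x)\le\theta\}\subseteq\mathbb R^{d+1}.$$

The output $Z_j=(x_j,\gamma_j)$ of a run of $\mathcal C$ lies in $C_p$ for every $p$ in its sample. Since the solver is memoryless, $Z_1,\dots,Z_r$ are independent and identically distributed. By Lemma 4 with $n=d+1$, the expected number of $p\in A$ for which $C_p$ misses $\operatorname{conv}\{Z_1,\dots,Z_r\}$ is at most $|A|/3$.

For any other $p$, take a point $(x,\theta)$ in the intersection. Then $x\in H$ and $p^Tf(x)\le\theta\le\gamma$. So $p$ is deleted. □

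**Theorem 1** *Let $\dim B\le d$ and $\varepsilon\in(0,1]$, and let $ABS(p,\varepsilon/6,c)$ be memoryless. Algorithm $\mathcal R$ terminates with probability one, solves $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$, and makes an expected number of*

$$N=O\big(d^3\ln(M/\varepsilon)\ln(2/\varepsilon)\big)$$

*calls. For $\delta\in(0,1)$, with probability at least $1-\delta$ it makes $O\big(d^2(d\ln(M/\varepsilon)+\ln\delta^{-1})\ln(2/\varepsilon)\big)$ calls.*

**Proof:** By Lemma 6, the expected size of $A$ after $s$ phases is at most $3^{-s}|G|$. This also bounds the probability that another phase is needed. So the expected number of phases is $O(\ln|G|)$, and with probability at least $1-\delta$ there are at most $\lceil\log_3(|G|/\delta)\rceil$ phases.

Lemma 2 gives $\ln|G|=O(d\ln(M/\varepsilon))$. By Lemma 3, a phase makes at most $r\lceil3r\ln t^{-1}\rceil=O(d^2\ln(2/\varepsilon))$ calls. Correctness is Lemma 5. □

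### 4.1. A variant without the list of price vectors.

We can replace $A$ by weights on the $M$ constraints, updated by Clarkson's doubling rule [5]. Put $\ell=9k(k+1)$. For a tuple $T$ of constraint indices, let

$$C_T=\{(x,\theta)\in B\times\mathbb R\mid f_m(x)\le\theta\text{ for all }m\in T\}\subseteq\mathbb R^k.$$

Algorithm $\mathcal R'$ starts with $w=e$. It draws all indices independently, with probabilities $w_m/W$, where $W=e^Tw$. A phase has three steps.

1. Repeat $r$ times: draw $r$ tuples of length $\ell$, and run $\mathcal C$ on the $r\ell$ corresponding unit vectors. Let $K\subseteq\mathbb R^k$ be the convex hull of the $r$ outputs $(x_j,\gamma_j)$.
2. Draw a fresh tuple $T$ of length $\ell$. If $K\cap C_T=\emptyset$, end the phase. Otherwise let $(x,\theta)$ be the point of $K\cap C_T$ of least Euclidean norm, and put $V=\{m\mid f_m(x)>\theta\}$.
3. If $w(V)=\sum_{m\in V}w_m$ is at most $W/(3k)$, the phase is *successful*. In that case store $x$ and double $w_m$ for all $m\in V$.

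After $s=\lceil3k\ln M\rceil$ successful phases, $\mathcal R'$ returns a minimizer of $\lambda$ on the convex hull $H$ of the stored points. It also returns the price vector of a call of largest value.

**Lemma 7** *With a memoryless solver, each phase of $\mathcal R'$ is successful with probability at least $1/3$, conditionally on all earlier phases.*

**Proof:** Apply Lemma 4 to the sets $C_T$. It shows that the event $F=\{K\cap C_T\ne\emptyset\}$ has probability at least $2/3$.

The rest is the usual sampling argument [5, 7]. Fix $K$ and a tuple $T'=(m_1,\dots,m_{\ell+1})$. Call position $i$ *essential* if, after its removal, the intersection with $K$ is nonempty and its point of least norm lies outside $C_{(m_i)}$. We claim that at most $k+1$ positions are essential.

If $K\cap C_{T'}$ is empty, let $D=\mathbb R^k$. Otherwise let $z$ be its unique point of least norm, and let $D$ be the open ball of radius $\|z\|$ around the origin. In both cases the convex sets $K\cap D\cap C_{(m_i)}$ have no common point. By Helly's theorem, at most $k+1$ of them already have none. If we remove any other position, then either the intersection with $K$ stays empty, or its point of least norm stays $z$. This proves the claim.

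For a random $T'$, symmetry shows that the last position is essential with probability at most $(k+1)/(\ell+1)$. This probability equals $\mathbb E[\mathbf 1_F\,w(V)/W]$. By Markov's inequality,

$$\Pr\big[F\text{ and }w(V)>W/(3k)\big]\le\frac{3k(k+1)}{\ell+1}\le\frac13.$$

Subtracting this from $\Pr[F]\ge2/3$ proves the lemma. □

**Theorem 2** *Under the assumptions of Theorem 1, Algorithm $\mathcal R'$ solves $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$. In expectation it performs $O(d\ln M)$ phases and $O(d^5\ln M\ln(2/\varepsilon))$ calls. Every price vector that it submits has $O(d^3)$ nonzero entries.*

**Proof:** The final total weight is at most $M\exp(s/(3k))$. This is smaller than $2^{s/k}$, because $s\ge3k\ln M$ and $\ln2>2/3$. So each constraint belongs to $V$ in fewer than $s/k$ successful phases.

For any $k$ constraints, there is therefore a successful phase in which none of them belongs to $V$. At the point stored in that phase, all of them are at most $\theta$, and $\theta\le\Gamma/(1-t)$ by Lemma 3. Helly's theorem gives $\lambda(H)\le\Gamma/(1-t)$, and Lemma 1 applies.

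By Lemma 7, the expected number of phases is at most $3s$. Each phase runs $\mathcal C$ exactly $r=O(d)$ times, each time on $r\ell=O(d^3)$ unit vectors. The remaining claims follow from Lemma 3. □

**Remark.** A phase makes at most one pass over all constraints, to compute $V$ and update the weights. The dimensions of its auxiliary problems do not depend on $M$. Only the final minimization, over $O(d\ln M)$ convex weights, involves all $M$ constraints.

### 4.2. A deterministic algorithm.

Algorithm $\mathcal D$ averages the active vectors, in the manner of the halving algorithm [16] and of universal portfolios [6]. It starts with $A=G$. While $A\neq\emptyset$, it calls the solver at the average $q$ of $A$ and receives an answer $\hat x$. It then deletes every $p\in A$ with

$$p^Tf(\hat x)\le q^Tf(\hat x)/(1-t).$$

The output is formed as in $\mathcal R$, with $H$ the convex hull of all answers.

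**Theorem 3** *Let $\dim B\le d$ and $\varepsilon\in(0,1]$. With any solver $ABS(p,\varepsilon/6,c)$, Algorithm $\mathcal D$ solves $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ in $O(d\varepsilon^{-1}\ln(M/\varepsilon))$ calls.*

**Proof:** The numbers $p^Tf(\hat x)$, $p\in A$, are nonnegative and have mean $q^Tf(\hat x)$. Hence at most $(1-t)|A|$ vectors survive a call, and $A$ is empty after at most $t^{-1}\ln|G|+1$ calls. At that time $\Lambda_H(p)\le\Gamma/(1-t)$ for all $p\in G$. Lemmas 2 and 1 complete the proof. □

### 4.3. Lower bounds.

The bounds in this subsection apply to hull algorithms, a class that includes the algorithm of [13] and ours. We let the algorithm see the entire restriction of $f$ to the current hull free of charge. Let $c\ge2$.

Both bounds use one construction, with integer parameters $n,L\ge1$ and $J\ge0$. Each constraint $m$ has

- a *group* $i(m)\in\{1,\dots,n\}$,
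- a *last stage* $s(m)\in\{1,\dots,J+1\}$,
- *labels* $l(m,j)\in\{1,\dots,L\}$ for $1\le j\le J+1$.

The groups and labels are public, and the last stages are hidden. Put

$$\rho=n(1+3\varepsilon),\qquad b=2\rho(J+1)/\varepsilon,\qquad\delta_j=2(J+2-j)/b.$$

Thus $\rho\delta_1=\varepsilon$ and $\delta_{J+2}=0$. For $(y,z)\in\mathbb R^n\times\mathbb R^L$ define the linear functions

$$\phi_{m,j}(y,z)=y_{i(m)}+\delta_j\,e^Ty-b^{-j}z_{l(m,j)},$$

and set

$$g_m=\rho\max\{0,\phi_{m,1},\dots,\phi_{m,s(m)}\},\qquad f_m=\frac1c+\Big(1-\frac1c\Big)g_m.$$

If the groups contain fewer than $M$ constraints in total, we add constraints with $g_m=0$ that belong to no group.

For $1\le i\le n$, $0\le j\le J$ and $1\le l\le L$, we define the *regular point* $x(i,j,l)=(y,z)$ of *stage* $j$ and *label* $l$. Here $y$ is the $i$th unit vector, $z_l=2b^j$, and all other entries of $z$ are $2b^{j-1}$. This point *clears* constraint $m$ if $s(m)<j$, or if $s(m)=j$ and $l(m,j)=l$.

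Let $B$ be the convex hull of the origin and the regular points. Then $\dim B\le n+L$. The origin shows that $\Lambda(p)=\lambda^*=1/c$ for all $p$. Hence an answer $\hat x$ is admissible for $ABS(p,t,c)$, with any $t\ge0$, as soon as $p^Tg(\hat x)\le1$. The *price* of a set of constraints is the sum of their entries in $p$.

**Lemma 8**

*(a) The point $x(i,j,l)$ is admissible if the constraints of group $i$ that it does not clear have price at most $(1-4\varepsilon)/n$.*

*(b) Let $1\le j\le s(m)$. Let $H$ be a convex hull of regular points, each of which has stage less than $j$, or has stage $j$ and a label other than $l(m,j)$. Then $g_m=\rho\max\{0,\phi_{m,1},\dots,\phi_{m,j}\}$ on $H$.*

*(c) If every group contains a constraint with last stage $J+1$, then no convex combination of regular points solves $(P_{\varepsilon,c})$.*

**Proof:** (a) At $x(i,j,l)$ we have $g_m\le\rho+\varepsilon$ in group $i$, and $g_m\le\varepsilon$ elsewhere. If $m$ is cleared, then $b^{-j'}z_{l(m,j')}\ge2\ge1+\delta_1$ for all $j'\le s(m)$, so $g_m=0$. Therefore

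$$p^Tg\le\varepsilon+(1+3\varepsilon)(1-4\varepsilon)\le1.$$

(b) On $H$ we have $e^Ty=1$, $z\ge0$ and $z_{l(m,j)}\le2b^{j-1}$. Hence

$$\phi_{m,j}\ge y_{i(m)}+\delta_j-2/b=y_{i(m)}+\delta_{j+1}.\tag{1}$$

The right side is at least $\phi_{m,j'}$ for every $j'>j$.

(c) Some group $i$ has $y_i\ge1/n$. Apply (1) with $j=J+1$ to a constraint $m$ of this group with last stage $J+1$. This gives $g_m\ge1+3\varepsilon$. As $c\ge2$, we get $f_m\ge1+3\varepsilon/2>c(1+\varepsilon)\lambda^*$. □

**Theorem 4** *Let $c\ge2$, $d\ge2$, $\varepsilon\le1/18$ and $M\ge4d/\varepsilon$. Every deterministic hull algorithm for $(P_{\varepsilon,c})$ needs $\Omega(d\varepsilon^{-1}\ln(\varepsilon M/d))$ calls on some instance with $\dim B\le d$ and some deterministic memoryless solver.*

**Proof:** Take $L=1$, and $n=d-1$ groups of $m_0=\lfloor M/n\rfloor$ constraints each. Then $\varepsilon m_0\ge\frac34\varepsilon M/d\ge3$. Put

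$$T=\left\lfloor\frac{\ln(\varepsilon m_0)}{18\varepsilon}\right\rfloor\ge1,\qquad J=\lfloor nT/2\rfloor.$$

We assign the last stages while answering the first $J$ calls. A constraint is *open* until its last stage is assigned. Consider call $j$. If its price vector has occurred before, we repeat the earlier answer. Otherwise, if some group $i$ has price at most $(1-4\varepsilon)/n$, we answer $x(i,0,1)$.

In the remaining case all groups have price above $(1-4\varepsilon)/n$. So more than half of them have price at most $(1+4\varepsilon)/n$. Among these we *select* a group $i$ that has been selected least often. If it has $u$ open constraints, we assign last stage $j$ to the $\lceil8\varepsilon u\rceil$ most expensive of them, and answer $x(i,j,1)$. The constraints of the group that stay open have price at most

$$(1-8\varepsilon)(1+4\varepsilon)/n\le(1-4\varepsilon)/n.$$

By Lemma 8(a), all these answers are admissible.

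A constraint that is open after call $j$ will have $s(m)\ge j+1$. By Lemma 8(b), applied with $j+1$, its values on the current hull do not depend on later assignments. So the algorithm sees a single consistent instance. At the end we give all open constraints last stage $J+1$. We let the solver return the origin at every price vector not answered above. This makes it a fixed function of $p$.

No group is selected more than $T$ times. Otherwise more than $n/2$ groups would each have been selected $T$ times, which takes more than $J$ calls. While $u\ge1/\varepsilon$, a selection leaves at least $(1-9\varepsilon)u\ge\exp(-18\varepsilon)u$ constraints open. By induction, every group keeps at least $m_0\exp(-18\varepsilon T)\ge1/\varepsilon$ open constraints.

By Lemma 8(c), the algorithm needs at least $J+1>nT/2$ calls. This is $\Omega(d\varepsilon^{-1}\ln(\varepsilon M/d))$. □

For $M\ge(d/\varepsilon)^2$, the bounds of Theorems 3 and 4 are both of order $d\varepsilon^{-1}\ln M$.

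**Theorem 5** *Let $c\ge2$, $d\ge4$, $\varepsilon\le1/(2d^2)$ and $M\ge d^2$. Every randomized hull algorithm for $(P_{\varepsilon,c})$ whose output is always correct needs $\Omega(d^2\ln M/\ln d)$ expected calls on some instance with $\dim B\le d$ and some deterministic memoryless solver.*

**Proof:** Take $n=L=\lfloor d/2\rfloor$, $h=\lfloor\log_L(M/n)\rfloor\ge1$ and $J=nh$. The constraints of each group are the words of length $h$ over $\{1,\dots,L\}$. Group $i$ *owns* the stages $(i-1)h+1,\dots,ih$. At these stages the labels of a constraint in group $i$ are its letters. Its other labels are $1$.

Draw a secret $\pi\in\{1,\dots,L\}^J$ uniformly. Let $s(m)$ be the first stage $j$ owned by $i(m)$ at which $l(m,j)\ne\pi_j$. If there is none, let $s(m)=J+1$. Lemma 8(c) applies, so the algorithm cannot stop while all answers are regular points.

A price vector $p$ determines one word in each group. It is built letter by letter, always extending the prefix so that the words starting with it have the largest price. Ties go to the smallest letter. Concatenating these words gives a *guess* $\omega\in\{1,\dots,L\}^J$. The solver uses the first applicable rule:

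1. If some group has price at most $(1-4\varepsilon)/n$, return $x(i,0,1)$ for the first such group $i$.
2. If $\omega=\pi$, return the origin.
3. Let $j$ be the first position with $\omega_j\ne\pi_j$, and let $i$ be its owner. Return $x(i,j,\omega_j)$.

The first answer is admissible by Lemma 8(a), and the second is optimal. Under Rule 3, group $i$ has price at most

$$1-(n-1)(1-4\varepsilon)/n\le(1+4n\varepsilon)/n.$$

The answer clears all words of this group that deviate from the secret before stage $j$. Among the other words, it clears those with letter $\omega_j$ at stage $j$, and these carry at least a fraction $1/L$ of their price. Since $4L(n+1)\varepsilon\le1$, the uncleared price is at most

$$(1-1/L)(1+4n\varepsilon)/n\le(1-4\varepsilon)/n.$$

So the third answer is admissible too.

We next show that inspecting $f$ reveals nothing beyond the answers, as long as the origin has not been returned. Let $j$ be the largest stage received. If $j=0$, Lemma 8(b) with stage $1$ determines $f$ on the hull. If $j\ge1$, the guesses and answers determine $\pi_1,\dots,\pi_{j-1}$, and hence all constraints with $s(m)<j$. For any other constraint $m$ in a group there are three cases.

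- Its group does not own stage $j$. Then $s(m)\ge j+1$, and Lemma 8(b) with stage $j+1$ determines $g_m$ on the hull.
- Its group owns stage $j$, and an answer of stage $j$ had label $l(m,j)$. Then $s(m)=j$ is known.
- Its group owns stage $j$, and no such answer occurred. Then Lemma 8(b) with stage $j$ determines $g_m$ on the hull.

Say that a call *tests* position $j$ if Rule 1 does not apply and the guess agrees with $\pi$ before position $j$. The test *fails* if $\omega_j\ne\pi_j$. To receive the origin, the algorithm must pass a test at every position.

Fix its random bits and all letters of $\pi$ except $\pi_j$. Until a test of position $j$ is passed, the run does not depend on $\pi_j$. So the letters are tried in a fixed order, and on average at least $(L-1)/2$ tests of position $j$ fail. A call fails at no more than one position. Hence the expected number of calls is at least

$$J(L-1)/2=\Omega(d^2\ln M/\ln d),$$

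where we used $M/n\ge\sqrt M$. Some fixed $\pi$ attains this average. □

## 5. Conclusion.

With a memoryless weak block solver, the general packing problem and its dual can be solved with an expected number of calls that is cubic in $\dim B$ and polylogarithmic in $M$ and $1/\varepsilon$. As in [13], the bound is independent of the data and of $c$. For hull algorithms with $c\ge2$ and sufficiently many constraints, randomization lowers the dependence on $1/\varepsilon$ from linear to polylogarithmic.

Two questions remain. Theorems 1 and 5 differ by a factor $d$, apart from logarithms, and we do not know the right exponent. We also do not know whether the bounds of Theorems 1 and 3 can be attained without a list whose size is exponential in $d$. Algorithm $\mathcal R'$ avoids the list at the cost of a higher power of $d$.
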